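\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent\textbf{#1}}

\begin{document}
\title{A Cauchy--Davenport Theorem for Points-Polynomials Incidences
with an Application to Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many points of $\F^2$ are needed to meet the graph of every
polynomial of degree less than $k$, where $\F$ is a field of order $Q>k$ and
characteristic $p$. Suppose that a set contains no vertical line, meets $n$
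vertical lines, and has at least $t\geq1$ points on every such graph. We prove
that it has at least $(k+t-1)Q-(n-2)Q/p$ points. For $t=1$ and $n=k+1$, equality
is attained for every $Q$ and $k$. The inequality contains the Cauchy--Davenport
theorem and, together with Jamison's bound, implies Blokhuis's theorem on blocking
sets. Over a prime field, the smallest such set with $t=1$ has between $(k-1)p$
and $kp$ points. In characteristic two, we show that it has exactly $(k+1)Q/2$
points when $k$ is odd.

The proof applies the Cartier operator to a product of linear forms, and it works
for any $k$-wise independent family of linear functionals. As an application, for
any nonempty lists $S_1,\ldots,S_n\subseteq\F_p$, every $[n,k]$ MDS code over
$\F_p$ has a codeword that hits at least
$\min\{n,\,k+\lfloor(1+\sum_i(|S_i|-1))/p\rfloor\}$ of the lists. This proves
DeVos's choosability conjecture, for every prime, for matrices whose minors are
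all nonzero.
\end{abstract}

\section{Introduction}
Let $\F$ be a finite field of order $Q$ and characteristic $p$, and let $\F^k[x]$
be the space of polynomials of degree less than $k$. A polynomial $f$ is incident
to a point $(\alpha,\beta)\in\F^2$ if $f(\alpha)=\beta$. We write $I(L,P)$ for the
number of incidences between a set $L$ of polynomials and a set $P$ of points. A
random polynomial is incident to $|P|/Q$ points of $P$ on average, and one would
like to know how far the true count can be from this mean.

Vinh \cite{Vinh} bounded the deviation for lines by spectral methods. Tamo
extended his bound to all degrees by computing the singular value decomposition of
the incidence matrix.

\begin{thm}[\cite{Tamo}]\label{tamo}
For all $L\subseteq\F^k[x]$ and $P\subseteq\F^2$,
\[
\Big|I(L,P)-\frac{|L||P|}{Q}\Big|\leq\sqrt{|L||P|(Q+|L|k)}.
\]
\end{thm}

Theorem~\ref{tamo} and its multivariate versions \cite{SYZ} limit the deviation
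from above. Much stronger upper bounds are now known over prime fields, both for
lines \cite{Lewko} and in the setting of list decoding \cite{BCPZZ}.

This paper studies the opposite question: how large a deviation is unavoidable? In
its basic form, it asks how large $P$ must be if no polynomial is to miss it. We
call $P$ a \emph{$t$-fold blocking set} for $\F^k[x]$ if every $f\in\F^k[x]$ is
incident to at least $t$ of its points, and a \emph{blocking set} if $t=1$. A
vertical line $\{\alpha\}\times\F$ blocks polynomials of every degree, so we call
$P$ \emph{nontrivial} if it contains no vertical line. For lines over a prime
field, the question is answered by a theorem of Blokhuis, which in our language
reads as follows.

\begin{thm}[\cite{Blokhuis}]\label{blokhuis}
If $p$ is an odd prime, then a nontrivial blocking set for $\F_p^2[x]$ has at
least $(3p+1)/2$ points.
\end{thm}

Ball \cite{Ball} extended Theorem~\ref{blokhuis} to sets that meet every line
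several times. Both proofs rest on R\'edei's lacunary polynomials in one variable
\cite{Redei}. Our main result treats every degree and every finite field.

\begin{restatable}{thm}{mainthm}\label{main}
Let $k,t\geq1$, and let $P\subseteq\F^2$ be a nontrivial $t$-fold blocking set for
$\F^k[x]$ that meets exactly $n$ vertical lines. Then
\[
|P|\geq(k+t-1)Q-(n-2)\frac{Q}{p}.
\]
For $t=1$, equality is attained in each of the following cases:
\begin{itemize}
\item $\F$ is arbitrary, $k<Q$ and $n=k+1$;
\item $Q=p$, $2\leq k<n\leq p$, and $n-k$ divides $p-1$.
\end{itemize}
\end{restatable}

Over a prime field and with $t=1$, the inequality says that $|P|+n\geq kp+2$. The
case $n=k+1$ is the Cauchy--Davenport theorem for $k$ summands. The case $k=2$,
combined with Jamison's bound on affine blocking sets, gives
Theorem~\ref{blokhuis} (see Remark~\ref{derive}). For general $t$, it says that
over $\F_p$ some polynomial either misses a given nontrivial $P$ or has fewer than
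$|P|/p-(k-2)$ incidences with it.

For $1\leq k<Q$, let $b(k,Q)$ be the minimum size of a nontrivial blocking set for
$\F^k[x]$. This quantity turns out to depend on the characteristic already in its
leading term.

\begin{restatable}{thm}{blockingnumber}\label{number}
Let $1\leq k<Q$.
\begin{enumerate}
\item[(i)] If $Q=p$, then $(k-1)p+2\leq b(k,p)\leq kp-k+1$. The lower bound is
exact if $k\geq2$ and $p-k$ divides $p-1$.
\item[(ii)] For every $Q$ we have $b(k,Q)\geq\lceil k/2\rceil Q$. If $Q$ is even,
then $b(k,Q)\leq(k+1)Q/2$, and hence $b(k,Q)=(k+1)Q/2$ for odd $k$.
\end{enumerate}
\end{restatable}

The singular values behind Theorem~\ref{tamo} express the pairwise independence of
the values of a random polynomial. Part (ii) uses their $k$-wise independence, and
it shows that independence alone cannot give more than $(k+1)Q/2$. For large $k$,
part (i) exceeds this barrier by a factor of two, and that factor is optimal.

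\head{Application to Reed-Solomon codes.} In list recovery, one is given a code
$C\subseteq\F^n$ and lists $S_1,\ldots,S_n\subseteq\F$, and seeks codewords $c$
with $c_i\in S_i$ for many $i$. For Reed-Solomon (RS) codes, Theorem~\ref{tamo}
bounds the number of such codewords. Theorem~\ref{main} tells us when one must
exist. Interpolation always hits $k$ nonempty lists, and we show that over $\F_p$
every $p$ further list entries guarantee one more hit (Theorem~\ref{code}). For
example, with a full-length RS code and lists of size $a$, some codeword hits at
least $\min\{p,\,k+a-1\}$ lists. Theorem~\ref{code} holds for all linear MDS codes
over $\F_p$, and indeed for all linear codes over $\F_p$ of dual distance greater
than $k$.

Maximizing the number of hits is known as the optimal polynomial intersection
problem \cite{DQI}. For lists of density $\rho$, the semicircle law of \cite{DQI}
reaches full agreement at rate $2(1-\rho)$, whereas Theorem~\ref{code} reaches it
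at rate $1-\rho+1/p$. Our result is existential and gives no efficient algorithm.
Sun and Wootters \cite{SW1,SW2} have already surpassed the semicircle law over
prime fields by analytic methods from leakage-resilient secret sharing; see also
\cite{Nguyen,Shamir}. Those methods are asymptotic, and for fixed rate and density
they may give more than ours. Theorem~\ref{code} has no error term and applies to
every length, dimension and choice of list sizes.

The same question has a long history for general linear codes. DeVos \cite{DeVos}
conjectured that if $M\in\F_p^{k\times k}$ is invertible, $|X_i|=a$, $|Y_i|=b$ and
$a+b=p+2$, then $Mx\in\prod_iY_i$ for some $x\in\prod_iX_i$. This strengthens the
Alon--Jaeger--Tarsi conjecture \cite{AT}, which Nagy and Pach \cite{NP} proved for
large primes. The closely related additive basis conjecture was recently proved by
Keevash and by Zhou with $2(p-1)$ bases, where $p$ bases are expected to suffice
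(see \cite{ABC,WPC}). For an MDS code and lists that are arithmetic progressions,
their theorem gives a codeword that hits every list once
$\sum_i(|S_i|-1)\geq2(p-1)(n-k)$. We need only $\sum_i(|S_i|-1)\geq p(n-k)-1$, and
the lists may be arbitrary. In particular, we prove DeVos's conjecture whenever
all minors of $M$ are nonzero (Corollary~\ref{devos}). A different
Cauchy--Davenport theorem for linear maps, which bounds the size of the image of a
product set, is due to Herdade, Kim and Kopparty \cite{HKK}.

Three questions are not settled here: DeVos's conjecture for arbitrary invertible
matrices, the exact value of $b(k,p)$ for every $k$, and the leading constant of
$b(k,Q)$ in fixed odd characteristic.

\head{Organization.} Section~\ref{prelim} turns blocking sets into a statement
about a product of linear forms and introduces the Cartier operator.
Section~\ref{cartier} computes the action of this operator on multiples of such a
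product, which is the core of the proof. Section~\ref{covers} derives two lower
bounds for covers by hyperplanes. Section~\ref{applications} applies them to
incidences and to RS codes.

\section{Preliminaries and Notations}\label{prelim}
Write $Q=p^e$, let $\K$ be the algebraic closure of $\F$, and let
$\tr:\F\to\F_p$ be the trace. Put $[n]=\{1,\ldots,n\}$. For linear forms
$\ell_1,\ldots,\ell_n$, a vector $m$ of nonnegative integers and a set
$T\subseteq[n]$, we write
\[
|m|=\sum_im_i,\qquad \ell^m=\prod_i\ell_i^{m_i},\qquad
\ell_T=\prod_{i\in T}\ell_i.
\]
Throughout, $k$ and $t$ are positive integers.

\head{Covers.} Linear forms $\ell_1,\ldots,\ell_n$ are \emph{$k$-wise independent}
if any $k$ or fewer of them are linearly independent. Given linear forms
$\ell_1,\ldots,\ell_n$ on $\F^N$, a \emph{$t$-fold cover} is a sequence of proper,
possibly empty, subsets $B_1,\ldots,B_n\subsetneq\F$ such that every $v\in\F^N$
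satisfies $\ell_i(v)\in B_i$ for at least $t$ indices $i$.

By interpolation, the evaluations $\ell_\alpha(f)=f(\alpha)$, $\alpha\in\F$, are
$k$-wise independent forms on $\F^k[x]$. A set $P$ is a nontrivial $t$-fold
blocking set exactly when its columns $B_\alpha=\{\beta:(\alpha,\beta)\in P\}$
form a $t$-fold cover for these forms.

\head{The R\'edei Polynomial.} The following lemma is standard; see
\cite{AT,Bruen,BallSerra}. We include a proof.

\begin{lemma}\label{redei}
Let $B_1,\ldots,B_n$ be a $t$-fold cover for nonzero linear forms
$\ell_1,\ldots,\ell_n$ in $x_1,\ldots,x_N$, and put $m_i=|B_i|$. Then $\ell^m$ lies
in the ideal $(x_1^Q,\ldots,x_N^Q)^t$.
\end{lemma}

\begin{proof}
Let $F=\prod_i\prod_{b\in B_i}(\ell_i-b)$, whose top-degree part is $\ell^m$. For
$v\in\F^N$, let $\mathfrak m_v$ be the ideal of polynomials that vanish at $v$. At
least $t$ factors of $F$ vanish at $v$, so $F\in\mathfrak m_v^t$. The ideals
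$\mathfrak m_v$ are pairwise comaximal, and their intersection is
$J=(z_1,\ldots,z_N)$, where $z_j=x_j^Q-x_j$. Hence
\[
F\in\bigcap_v\mathfrak m_v^t=\prod_v\mathfrak m_v^t=J^t.
\]
Consider the polynomials $x^rz^s$ with $0\leq r_j<Q$ and $s_j\geq0$. Their
top-degree parts $x^{r+Qs}$ run once through all monomials, so they form a basis
of $\F[x_1,\ldots,x_N]$. This basis is closed under multiplication by each $z_j$,
and therefore $J^t$ is spanned by its members with $|s|\geq t$. Expand $F$ in these
members. Their top-degree parts cannot cancel, so $\ell^m$ is a linear combination
of monomials $x^{r+Qs}$ with $|s|\geq t$.
\end{proof}

\head{The Cartier Operator.} Let $A=\K[y_1,\ldots,y_k]$, and let $A_d$ be its space
of homogeneous polynomials of degree $d$. It is convenient to shift the grading and
write
\[
W_D=A_{D-k}\qquad(D\geq k).
\]
For $v\in\K^k$, let $\partial_v=\sum_jv_j\,\partial/\partial y_j$. Thus
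$\partial_v\ell=\ell(v)$ for a linear form $\ell$. The Cartier operator
$\Phi:A\to A$ is defined by
\[
\Phi\Big(\sum_uc_uy^u\Big)=\sum_uc_{pu+(p-1,\ldots,p-1)}^{1/p}\;y^u.
\]

\begin{lemma}\label{basic}
The map $\Phi$ is additive and has the following properties.
\begin{enumerate}
\item[(a)] $\Phi(g^ph)=g\,\Phi(h)$ for all $g,h\in A$.
\item[(b)] $\Phi(\partial_vh)=0$ for all $h\in A$ and $v\in\K^k$.
\item[(c)] $\Phi(W_{pD})=W_D$ for all $D\geq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Additivity holds because $c\mapsto c^{1/p}$ is an automorphism of $\K$. It then
suffices to check (a) when $g$ and $h$ are single terms, where it follows from the
definition. For (b), the derivative of $y^u$ with respect to $y_j$ has coefficient
$u_j$ and exponent $u_j-1$ in $y_j$. If this exponent is congruent to $p-1$ modulo
$p$, then the coefficient is zero. Finally, (c) follows from
$|pu+(p-1,\ldots,p-1)|+k=p(|u|+k)$.
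\end{proof}

By (a) with $g$ constant, images and preimages of $\K$-subspaces under $\Phi$ are
$\K$-subspaces.

\begin{remark}
Whether a polynomial lies in $(y_1^Q,\ldots,y_k^Q)$ is the basic question in the
theory of $F$-pure thresholds. Attacking it by differentiation is a known idea. It
appears in two variables in the work of R\'edei, Blokhuis and Monsky
\cite{Redei,Blokhuis,Monsky}, and for isolated singularities in the work of Bhatt
and Singh \cite{BhattSingh}. Our products are singular along many subspaces, and we
differentiate in directions adapted to those subspaces.
\end{remark}

\section{The Cartier Operator on Products of Linear Forms}\label{cartier}
In this section, $\ell_1,\ldots,\ell_n\in A_1$ are $k$-wise independent linear
forms in the $k$ variables $y_1,\ldots,y_k$. We show that, under a numerical
condition, Lemma~\ref{basic}(c) remains true when $\Phi$ is restricted to the
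multiples of a product of these forms. We start with a well-known observation.

\begin{lemma}\label{span}
Let $s\leq n$ and $0\leq\sigma\leq\max\{s-k,0\}$. Then the products $\ell_T$ with
$T\subseteq[s]$ and $|T|=\sigma$ span $A_\sigma$.
\end{lemma}

\begin{proof}
We use induction on $\sigma$, the case $\sigma=0$ being clear. If $\sigma\geq1$ and
$|T|=\sigma-1$, then at least $k$ indices of $[s]$ lie outside $T$, and the
corresponding forms span $A_1$. Hence $\ell_TA_1$ lies in the span of the products
of size $\sigma$. By induction, the spaces $\ell_TA_1$ together span $A_\sigma$.
\end{proof}

The next lemma is the main step. Its proof removes the factors of the product one
at a time by integration by parts.

\begin{lemma}\label{key}
Let $c\in\{0,\ldots,p-1\}^n$ have exactly $s$ nonzero entries. Let $D\geq k$, put
$D'=pD-|c|$, and assume that $D'\geq s-1$. Then $D'\geq k$ and
\[
\Phi(\ell^c\,W_{D'})=W_D.
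\]
\end{lemma}

\begin{proof}
If $s>k$, then $D'\geq s-1\geq k$. If $s\leq k$, then $D'\geq pk-(p-1)k=k$. This
proves the first assertion.

We prove the second by induction on $|c|$, with $D$ fixed. For $c=0$ it is
Lemma~\ref{basic}(c). Otherwise, assume that the nonzero entries of $c$ are
$c_1,\ldots,c_s$, and put $G=\ell^c$ and $h=D'-k$. Decreasing $c_1$ by one
increases $D'$ and does not increase $s$, so the induction hypothesis gives
\begin{equation}\label{ih}
\Phi\Big(\frac{G}{\ell_1}\,A_{h+1}\Big)=W_D.
\end{equation}
Consider the subspace
\[
U=\Big\{u\in A_{h+1}:\ \Phi\Big(\frac{G}{\ell_1}\,u\Big)\in\Phi(GA_h)\Big\}.
\]
Since $\Phi(GA_h)\subseteq W_D$, by \eqref{ih} it suffices to prove that
$U=A_{h+1}$.

Put $\sigma=\max\{s-k,0\}$. The assumption $D'\geq s-1$ gives $h+1\geq\sigma$. By
Lemma~\ref{span}, it is therefore enough to show that $g\ell_T\in U$ for every
$T\subseteq[s]$ of size $\sigma$ and every $g\in A_{h+1-\sigma}$. If $1\in T$, this
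is immediate from the definition of $U$.

Suppose that $1\notin T$. The set $[s]\setminus T$ has at most $k$ elements, so
there is a vector $v\in\K^k$ with $\ell_1(v)=1$ and $\ell_i(v)=0$ for all other
$i\in[s]\setminus T$. By the product rule,
\begin{equation}\label{parts}
\partial_v(g\ell_TG)=c_1\,\frac{G}{\ell_1}\,g\ell_T
+G\Big(\partial_v(g\ell_T)+\sum_{i\in T}c_i\,\ell_i(v)\,g\,\ell_{T\setminus\{i\}}\Big).
\end{equation}
The expression in parentheses belongs to $A_h$, and $\Phi$ annihilates the
left-hand side of \eqref{parts} by Lemma~\ref{basic}(b). Hence $c_1g\ell_T\in U$.
Since $1\leq c_1\leq p-1$, the scalar $c_1$ is nonzero in $\K$, and so
$g\ell_T\in U$.
\end{proof}

For larger exponents, we apply Lemma~\ref{key} once for each digit in base $p$.

\begin{thm}\label{ideal}
Let $m\in\{0,\ldots,Q-1\}^n$, and put $n_j=|\{i:m_i\geq p^j\}|$. If
$\ell^m\in(y_1^Q,\ldots,y_k^Q)^t$, then for some $0\leq j<e$,
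\begin{equation}\label{digits}
\sum_i\Big\lfloor\frac{m_i}{p^j}\Big\rfloor+n_j\geq(k+t-1)p^{e-j}+2.
\end{equation}
\end{thm}

\begin{proof}
Write $m_i=\sum_{j<e}c_{ij}p^j$ with $0\leq c_{ij}\leq p-1$, and put
$G_j=\prod_i\ell_i^{c_{ij}}$. Then
$\ell^m=G_0G_1^p\cdots G_{e-1}^{p^{e-1}}$, and at most $n_j$ of the exponents in
$G_j$ are nonzero. For $0\leq j\leq e$, define
\[
D_j=(k+t-1)p^{e-j}-\sum_i\Big\lfloor\frac{m_i}{p^j}\Big\rfloor.
\]
Thus $D_e=k+t-1\geq k$, and $D_j=pD_{j+1}-\deg G_j$ for $j<e$.

Suppose that \eqref{digits} fails for every $j<e$, that is, $D_j\geq n_j-1$.
Applying Lemma~\ref{key} for $j=e-1,\ldots,0$ in turn, we obtain $D_j\geq k$ and
\begin{equation}\label{step}
\Phi(G_jW_{D_j})=W_{D_{j+1}}.
\end{equation}
By Lemma~\ref{basic}(a), every $w\in A$ satisfies
\[
\Phi^e(\ell^mw)=\Phi\big(G_{e-1}\cdots\Phi(G_1\Phi(G_0w))\cdots\big).
\]
Hence \eqref{step} gives $\Phi^e(\ell^mW_{D_0})=W_{D_e}=A_{t-1}$.

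On the other hand, Lemma~\ref{basic}(a) also gives
$\Phi^e(y^{Qu}w)=y^u\Phi^e(w)$. So $\Phi^e$ maps the ideal
$(y_1^Q,\ldots,y_k^Q)^t$ into $(y_1,\ldots,y_k)^t$. The latter contains no nonzero
form of degree $t-1$, which is a contradiction.
\end{proof}

\section{Lower Bounds for Covers}\label{covers}
We now return to forms on $\F^N$. The dimension $N$ may exceed $k$, because the
conclusion of Lemma~\ref{redei} survives restriction to a generic subspace over
$\K$.

\begin{thm}\label{coverthm}
Let $\ell_1,\ldots,\ell_n$ be $k$-wise independent linear forms on $\F^N$. Let
$B_1,\ldots,B_n$ be a $t$-fold cover in which exactly $n_0$ sets are nonempty. Then
\[
\sum_i|B_i|\geq(k+t-1)Q-(n_0-2)\frac{Q}{p}.
\]
\end{thm}

\begin{proof}
The values of any $k$ or fewer of the forms can be prescribed freely, and each
$B_i$ is a proper subset. Therefore $n\geq n_0\geq k+1\geq2$. Put $m_i=|B_i|$. By
Lemma~\ref{redei}, $\ell^m\in(x_1^Q,\ldots,x_N^Q)^t$.

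Consider linear maps $\psi:\K^k\to\K^N$. For each $k$-element set $T\subseteq[n]$,
the determinant of the forms $\ell_i\circ\psi$, $i\in T$, is a nonzero polynomial
in the entries of $\psi$, because the forms $\ell_i$, $i\in T$, are independent.
Since $\K$ is infinite, some $\psi$ makes all these determinants nonzero. The forms
$\ell_i\circ\psi\in A_1$ are then $k$-wise independent. The $Q$-th power of any
linear form in $y_1,\ldots,y_k$ lies in $(y_1^Q,\ldots,y_k^Q)$, so
$\ell^m\circ\psi\in(y_1^Q,\ldots,y_k^Q)^t$.

By Theorem~\ref{ideal}, inequality \eqref{digits} holds for some $j<e$. Multiply it
by $p^j$. Using $n_j\leq n_0$, $n_0\geq2$ and $p^j\leq Q/p$, we get
\[
\sum_im_i\geq(k+t-1)Q-(n_j-2)p^j\geq(k+t-1)Q-(n_0-2)\frac{Q}{p}.\qedhere
\]
\end{proof}

For $t=1$, Theorem~\ref{coverthm} is sharp for every family of forms that is
$k$-wise but not $(k+1)$-wise independent.

\begin{prop}\label{trace}
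Let $\ell_1,\ldots,\ell_{k+1}$ be $k$-wise independent but linearly dependent forms
on $\F^N$. Then they have a $1$-fold cover by $k+1$ nonempty sets of total size
$kQ-(k-1)Q/p$.
\end{prop}

\begin{proof}
There is a relation $\sum_iu_i\ell_i=0$ in which every $u_i$ is nonzero. Let
$B_i=\{y:\tr(u_iy)\neq0\}$ for $i\leq k$, and let
$B_{k+1}=\{y:\tr(u_{k+1}y)=0\}$. For every $v$ we have
$\sum_i\tr(u_i\ell_i(v))=0$. So if $\ell_i(v)\notin B_i$ for all $i\leq k$, then
$\ell_{k+1}(v)\in B_{k+1}$. The sets are proper and nonempty, and their total size
is $k(Q-Q/p)+Q/p$.
\end{proof}

Theorem~\ref{coverthm} becomes weak when $n_0$ is large compared with $kp$. The
next bound depends on neither $n_0$ nor $p$. It uses the usual moment method for
$k$-wise independent variables \cite{BGP}, with the square of a low-degree
polynomial as a weight, as in \cite{DQI}.

\begin{prop}\label{moment}
Every $1$-fold cover $B_1,\ldots,B_n$ for $k$-wise independent linear forms on
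$\F^N$ satisfies $\sum_i|B_i|\geq\lceil k/2\rceil Q$.
\end{prop}

\begin{proof}
Choose $v\in\F^N$ uniformly at random, and let $X_i$ be the indicator of the event
$\ell_i(v)\in B_i$. Put $\pi_i=|B_i|/Q<1$, $\mu=\sum_i\pi_i$ and
$d=\lceil k/2\rceil-1$. We must show that $\mu\geq d+1$.

The variable $Y_i=(\pi_i-X_i)/(1-\pi_i)$ has mean zero and variance
$w_i=\pi_i/(1-\pi_i)$, and it equals $-1$ when $X_i=1$. For $S\subseteq[n]$, write
$Y_S=\prod_{i\in S}Y_i$ and $w_S=\prod_{i\in S}w_i$. Define
\[
H=\sum_{|S|\leq d}(d+1-|S|)\,Y_S,\qquad
a_j=\sum_{|S|=j}w_S,\qquad
b_j=\sum_{|S|=j}w_S\sum_{i\notin S}\pi_i,
\]
and set $b_{-1}=0$. Pairing $S$ with $S\cup\{i\}$ shows that
$X_iH=X_i\sum_{S\not\ni i,\,|S|\leq d}Y_S$. Each term of $H^2$ and of $X_iH^2$
involves at most $2d+1\leq k$ of the variables, and these are independent. Hence
\begin{equation}\label{moments}
\E[H^2]=\sum_{j=0}^d(d+1-j)^2a_j,\qquad
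\sum_i\E[X_iH^2]=\sum_{j=0}^db_j.
\end{equation}
Since $w_i(1-\pi_i)=\pi_i$, we have
$b_{j-1}=\sum_{|S|=j}w_S\sum_{i\in S}(1-\pi_i)$, and so
$b_j-b_{j-1}=(\mu-j)a_j$. Summation by parts gives
$\sum_{j=0}^db_j=\sum_{j=0}^d(d+1-j)(\mu-j)a_j$. Together with \eqref{moments},
this yields
\[
\E\Big[\Big(\sum_iX_i-1\Big)H^2\Big]=(\mu-d-1)\sum_{j=0}^d(d+1-j)\,a_j.
\]
The left-hand side is nonnegative because the sets form a cover. The sum on the
right is positive because $a_0=1$. Therefore $\mu\geq d+1$.
\end{proof}

\section{Applications}\label{applications}
We first specialize Section~\ref{covers} to the evaluation forms on $\F^k[x]$, and
then to the coordinates of a linear code.

\subsection{A Bound on Sets Incident to Every Polynomial}
We recall the main theorem before proving it.

\mainthm*

\begin{proof}
The inequality is Theorem~\ref{coverthm} applied to the columns of $P$. The first
case of equality is Proposition~\ref{trace} applied to the evaluations at $k+1$
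distinct points.

For the second case we adapt Megyesi's construction for lines (see \cite{Redei}).
Put $d=n-k$, so that $d$ divides $p-1$ and $d\leq p-2$. Let $\Gamma$ be the
subgroup of $\F_p^*$ of order $d$, and let $\gamma\in\F_p^*\setminus\Gamma$. The
map $\alpha\mapsto\alpha/(\alpha-1)$ permutes $\F_p\setminus\{0,1\}$, so the set
\[
\Lambda=\{\alpha\neq0,1:\ \alpha/(\alpha-1)\in\gamma\Gamma\}
\]
has $d$ elements. Since $n\leq p$, we can choose a set $\Lambda'$ of $k-2$ elements
outside $\Lambda\cup\{0,1\}$. Put $Z(x)=\prod_{\alpha\in\Lambda'}(x-\alpha)$. Let
$P$ be the set whose nonempty columns are
\[
B_\alpha=
\begin{cases}
\F_p\setminus\{0\} & \alpha\in\Lambda',\\
\F_p\setminus Z(0)\gamma\Gamma & \alpha=0,\\
\F_p\setminus Z(1)\Gamma & \alpha=1,\\
\{0\} & \alpha\in\Lambda.
\end{cases}
\]
It is nontrivial, it meets $n$ vertical lines, and
\[
|P|=(k-2)(p-1)+2(p-d)+d=kp-(n-2).
\]
Suppose that $f\in\F_p^k[x]$ misses the columns over $\Lambda'\cup\{0,1\}$. Then
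$f=Zg$, where $\deg g\leq1$, $g(0)\in\gamma\Gamma$ and $g(1)\in\Gamma$. These two
values are distinct and nonzero, so $g$ has a root $\alpha\neq0,1$. Moreover
$\alpha/(\alpha-1)=g(0)/g(1)\in\gamma\Gamma$. Thus $\alpha\in\Lambda$, and $f$ is
incident to $(\alpha,0)\in P$. Hence $P$ is a blocking set.
\end{proof}

\begin{remark}\label{derive}
Let $P$ be a nontrivial blocking set for $\F_p^2[x]$ that meets $n$ vertical lines.
Adding one point on each remaining vertical line gives a set that meets every line
of $\F_p^2$. By the theorem of Jamison and Brouwer--Schrijver \cite{Jamison,BS},
such a set has at least $2p-1$ points, so $|P|-n\geq p-1$. Theorem~\ref{main} gives
$|P|+n\geq2p+2$. The sum of these inequalities is Theorem~\ref{blokhuis}.
\end{remark}

Next we remove the dependence on $n$.

\blockingnumber*

\begin{proof}
The lower bound in (i) is Theorem~\ref{main} with $t=1$ and $n\leq p$. The second
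case of equality, with $n=p$, shows that it is exact when $k\geq2$ and $p-k$
divides $p-1$. The lower bound in (ii) is Proposition~\ref{moment}. The first case
of equality gives $b(k,Q)\leq kQ-(k-1)Q/p$, which yields both upper bounds.
\end{proof}

Below the threshold in (i), we can determine exactly how few polynomials may miss
$P$.

\begin{cor}\label{count}
Let $1\leq k<p$, and let $P\subseteq\F_p^2$ contain no vertical line. Suppose that
$|P|=s(p-1)+r\leq(k-1)p+1$, where $s\geq0$ and $0\leq r<p-1$ are integers. Then at
least $(p-r)p^{k-s-1}$ polynomials in $\F_p^k[x]$ have no incidence with $P$. This
is attained for every such value of $|P|$.
\end{cor}

\begin{proof}
The product $\prod_{(\alpha,\beta)\in P}(f(\alpha)-\beta)$ is a polynomial of
degree $|P|\leq k(p-1)$ in the $k$ coefficients of $f$. By
Theorem~\ref{number}(i), it does not vanish everywhere on $\F_p^k$. By the
Alon--F\"uredi theorem \cite{AF}, a polynomial of degree $s(p-1)+r\leq k(p-1)$ that
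does not vanish everywhere on $\F_p^k$ is nonzero at $(p-r)p^{k-s-1}$ points or
more. Equality holds when $P$ consists of $s$ columns of size $p-1$ and, if $r>0$,
one column of size $r$.
\end{proof}

\begin{remark}
Evaluations at distinct points of $\F^m$ are $k$-wise independent on polynomials of
total degree less than $k$, since a product of at most $k-1$ affine functions
separates one point from at most $k-1$ others. So the inequality of
Theorem~\ref{main} also holds for the multivariate graphs in $\F^{m+1}$ studied in
\cite{SYZ}.
\end{remark}

\subsection{An Application to List Recovery of RS Codes}
The $[n,k]$ RS code with distinct evaluation points $\alpha_1,\ldots,\alpha_n$
consists of the vectors $(f(\alpha_1),\ldots,f(\alpha_n))$ with $f\in\F^k[x]$. Its
rate is $R=k/n$, and it has full length if $n=Q$. The coordinates of a linear code
$C$ are linear forms on $C$. They are $k$-wise independent exactly when the dual
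distance of $C$ exceeds $k$. This is the case for an $[n,k]$ RS code, and for every
linear $[n,k]$ MDS code.

\begin{thm}\label{code}
Let $p$ be prime, let $1\leq k\leq n$, and let $C\subseteq\F_p^n$ be a linear code
of dual distance greater than $k$. Let $S_1,\ldots,S_n\subseteq\F_p$ be nonempty,
and put $E=\sum_i(|S_i|-1)$. Then some $c\in C$ satisfies
\[
|\{i:c_i\in S_i\}|\geq
\min\Big\{n,\ k+\Big\lfloor\frac{E+1}{p}\Big\rfloor\Big\}.
\]
In particular, $C$ meets $S_1\times\cdots\times S_n$ whenever $E\geq p(n-k)-1$.
\end{thm}

\begin{proof}
Let $n-t$ be the largest number of lists hit by a codeword. We may assume that
$t\geq1$. The complements $B_i=\F_p\setminus S_i$ then form a $t$-fold cover of
total size $np-E-n$. Theorem~\ref{coverthm} gives $np-E\geq(k+t-1)p+2$, and hence
\[
n-t\geq k-1+\Big\lceil\frac{E+2}{p}\Big\rceil
=k+\Big\lfloor\frac{E+1}{p}\Big\rfloor.\qedhere
\]
\end{proof}

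The threshold $p(n-k)-1$ cannot be lowered in general. Each case of equality in
Theorem~\ref{main} with $Q=p$ gives an RS code and lists with $E=p(n-k)-2$ whose
product contains no codeword. We record three consequences of
Theorems~\ref{coverthm} and~\ref{code}.

\begin{cor}\label{density}
Consider an $[n,k]$ RS code of rate $R$ over $\F_p$, and lists of size at least
$\rho p$, where $\rho>0$. Some codeword hits a fraction at least
$\min\{1,\,R+\rho-1/p-1/n\}$ of the lists. If $R+\rho\geq1+1/p$, some codeword hits
all of them. If the code has full length and every list has size $a\geq1$, some
codeword hits at least $\min\{p,\,k+a-1\}$ lists.
\end{cor}

\begin{proof}
Apply Theorem~\ref{code} with $E\geq n(\rho p-1)$ for the first two assertions, and
with $E=p(a-1)$ for the last.
\end{proof}

The restriction to prime fields is needed here. For even $Q$,
Proposition~\ref{trace} gives $Q$ lists of density $1/2$ that no polynomial of
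degree less than $Q-1$ hits simultaneously.

\begin{cor}\label{cd}
Let $\alpha_0,\alpha_1,\ldots,\alpha_n\in\F_p$ be distinct, and let
$S_1,\ldots,S_n\subseteq\F_p$ be nonempty. Then the set
\[
S_0=\{f(\alpha_0):\ f\in\F_p^k[x]\text{ and }f(\alpha_i)\in S_i
\text{ for all }i\in[n]\}
\]
satisfies
\[
|S_0|\geq\min\Big\{p,\ \sum_{i=1}^n(|S_i|-1)-(n-k)p+1\Big\}.
\]
\end{cor}

\begin{proof}
If $S_0\neq\F_p$, then $S_0,\F_p\setminus S_1,\ldots,\F_p\setminus S_n$ is a
$1$-fold cover for the $n+1$ evaluations. Theorem~\ref{coverthm} gives
$|S_0|+\sum_{i=1}^n(p-|S_i|)\geq kp-(n-1)$, which is the claimed bound.
\end{proof}

When $n=k$, Lagrange interpolation shows that
$S_0=\lambda_1S_1+\cdots+\lambda_kS_k$ for fixed nonzero scalars $\lambda_i$. In
that case Corollary~\ref{cd} is the Cauchy--Davenport inequality for $k$ summands.

\begin{cor}\label{devos}
Let $p$ be prime, and let $M\in\F_p^{k\times k}$ have all its minors nonzero. Let
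$X_1,\ldots,X_k,Y_1,\ldots,Y_k\subseteq\F_p$ be nonempty sets with
\[
\sum_{i=1}^k(|X_i|+|Y_i|)\geq k(p+2)-1.
\]
Then $Mx\in\prod_iY_i$ for some $x\in\prod_iX_i$. In particular, DeVos's conjecture
holds for $M$.
\end{cor}

\begin{proof}
The assumption on the minors says that $\{(x,Mx):x\in\F_p^k\}$ is a $[2k,k]$ MDS
code. The lists satisfy $E\geq kp-1$, so Theorem~\ref{code} applies.
\end{proof}

\end{document}
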